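# Efficient Semi-Nonparametric Indirect Inference for Well-Posed Models in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sieve indirect inference for a parameter in an arbitrary separable Banach space. The estimator fits a growing number of simulated paths separately and averages the solutions with weights that reward a good fit. We assume that the binding function is identifying and has a bounded-below derivative at the true parameter, that the auxiliary statistics satisfy a central limit theorem and a stochastic equicontinuity condition, and that the sieve bias is negligible. With slowly sharpening weights, the whole parameter is then estimated at rate $\sqrt T$ with a Gaussian limit, and the same simulations give asymptotically exact confidence balls. The limit is optimal among equivariant procedures based on the same statistics. It attains the semiparametric efficiency bound when the statistics span the scores in a sense made precise below. The criterion need not be smooth, the simulator need not be continuous, and no Jacobian or covariance operator is estimated. All conditions are verified for nonparametric hidden Markov models under positivity and rank assumptions, which gives efficient estimators of the emission distribution functions in the supremum norm.

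## 1 Introduction

Dynamic models with latent variables are often easy to simulate and hard to estimate by likelihood. Indirect inference (Smith, 1993; Gourieroux et al., 1993) estimates them by matching auxiliary statistics computed from observed and simulated data. When the model contains an unknown function, the match can be carried out over a sieve. Blasques (2011) proposed such a *semi-nonparametric indirect inference* (SNPII) estimator. His main results, Theorems 7 and 8, state that it is $\sqrt T$-consistent in the norm of a Banach space and asymptotically Gaussian. The January 2011 version, to which we refer throughout, leaves the proof of the second statement to be completed.

That approach linearizes the first-order condition of a smooth criterion, following van der Vaart (1995), and it meets two obstacles. First, compact auxiliary spaces and a continuously invertible Fréchet derivative together force the parameter to be finite dimensional. Second, even without compactness, a criterion with a continuously invertible Hessian exists only on spaces isomorphic to a Hilbert space (Proposition 1). A distribution function with the supremum norm is therefore out of reach. Minimizing a nonsmooth norm does not solve the problem, since in an overidentified model the minimizer is in general a nonlinear function of the sampling error, even in the limit.

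Later work has gone in other directions. Forneron (2023) obtains rates for a sieve simulated method of moments estimator and normality of finite-dimensional functionals. He allows ill-posedness and bounds the growth of the sieve; see also Chen and Pouzo (2015) for conditional moment models. Efficiency with infinitely many auxiliary statistics is known for Euclidean parameters (Carrasco and Florens, 2000; Nickl and Pötscher, 2010). Efficient estimators of Banach-valued and Hilbert-valued parameters are given by Klaassen and Putter (2005) and Luedtke and Chung (2024). The former start from estimators that are efficient in submodels, and the latter from an estimated efficient influence function. Neither is usually available for a model known through its simulator.

This paper proves a Gaussian limit theorem for the whole parameter with no restriction on the geometry of the separable parameter and auxiliary spaces (Theorem 3). We keep the well-posedness condition of Blasques (2011), and assume a central limit theorem, stochastic equicontinuity and negligible sieve bias. We change the way the simulations are used: each path is fitted separately, and a diverging number of solutions is averaged. Compactness, second derivatives and continuity of the simulator are then unnecessary, and the conclusion is stronger. The limit is the best equivariant limit the auxiliary statistics allow, and under a spanning condition it is the semiparametric bound (Theorem 4). To our knowledge this is the first general efficiency theorem for a simulation-based estimator of a Banach-valued parameter.

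The algorithm is not our idea. It is a trimmed form of the reverse sampler of Forneron and Ng (2016) and Meeds and Welling (2015), with the prior and the Jacobian factor left out. It is also a kernel version of the generalized fiducial construction of Hannig et al. (2016). For Euclidean parameters, the large-sample theory of this construction and of approximate Bayesian computation is developed by Borgert and Hannig (2024), Li and Fearnhead (2018) and Frazier et al. (2018). Cui and Hannig (2019) treat a fiducial distribution for survival functions.

The difficulty in infinite dimensions is that a good fit controls only a quotient seminorm of the simulation error. The error to be removed is a possibly discontinuous linear function of the corresponding equivalence class. One cannot appeal to Lebesgue's differentiation theorem, which can fail for Gaussian measures (Preiss, 1981). We use instead a dimension-free inequality (Lemma 2), derived from a theorem of Hargé (2004) and the rotation argument of Maurey and Pisier (Pisier, 1986).

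We also apply the theory to hidden Markov models with nonparametric emissions. Moss and Rousseau (2024) estimate the transition matrix of such models efficiently and obtain contraction rates for the emission densities. Under positivity and rank conditions, Theorem 5 gives joint efficiency for the transition matrix and all emission distribution functions, with uniform confidence bands. The tuning is explicit and the sieve may be arbitrarily fine.

We end with notation. All spaces are real. Norms are written $\|\cdot\|$, the dual of $\mathbb X$ is $\mathbb X^*$, and $\operatorname{dist}$ is the distance to a set. Convergence in distribution and in probability are denoted by $\xrightarrow{d}$ and $\xrightarrow{p}$. The positive constants $c$ and $C$ may depend on the model and the true parameter, and may change from line to line.

## 2 Preliminary Considerations

The observations $x_1,\dots,x_T$ are generated under an unknown $\theta_0\in\Theta$. Their dependence and heterogeneity are restricted only through the conditions on the auxiliary statistics.

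**Assumption 1.** *$\mathbb X$ and $\mathcal B$ are separable Banach spaces, and $\Theta$ is a subset of $\mathbb X$ or of a translate of $\mathbb X$. Each sieve $\Theta_T\subseteq\Theta$ is nonempty and countable, with a fixed enumeration.*

Countability is only a measurability device. For a continuous criterion, any sieve can be replaced by a countable dense subset without changing the infimum. The sieves need not be compact, nested or finite dimensional, and $\Theta$ may have empty interior.

**Assumption 2.** *The auxiliary statistic $\hat\beta_T$ is a Borel function of the data with values in $\mathcal B$. Its simulated counterparts are $\tilde\beta_{T,s}(\theta)=b_T(\theta,\varepsilon_s)$, $s=0,1,\dots$. The seeds $\varepsilon_s$ are i.i.d. in a Polish space and independent of the data, and $b_T(\theta,\cdot)$ is Borel for each $\theta\in\Theta_T$.*

Blasques (2011) works with a countable product of auxiliary spaces. Proposition 2 reduces that setting to a single norm, and covers criteria that involve only finitely many factors at each sample size.

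## 3 The Weighted SNPII Estimator

Fix a number of paths $S=S_T$ and a constant $\lambda=\lambda_T>0$. For $s=0,\dots,S$ put
$$Q_{T,s}(\theta)=\|\hat\beta_T-\tilde\beta_{T,s}(\theta)\|,$$
and let $\hat\theta_{T,s}$ be the first element of $\Theta_T$ satisfying
$$Q_{T,s}(\hat\theta_{T,s})\le\inf_{\theta\in\Theta_T}Q_{T,s}(\theta)+1/T.\tag{1}$$
We call $\hat\theta_{T,s}$ the $s$th *run*. It is an SNPII estimator based on one simulated path. Its fit is $J_s=\sqrt T\,Q_{T,s}(\hat\theta_{T,s})$.

Run $0$ serves only to discard outliers. For $s=1,\dots,S$ define
$$u_s=e^{-\lambda J_s}\,\mathbf 1\{\sqrt T\|\hat\theta_{T,s}-\hat\theta_{T,0}\|\le\lambda\},\qquad w_s=u_s\Big/\sum_{j=1}^S u_j .$$
The *weighted SNPII estimator* is
$$\bar\theta_T=\sum_{s=1}^S w_s\hat\theta_{T,s}.\tag{2}$$
We estimate its sampling distribution by the measure $\hat\mu_T$ on $\mathbb X$ that puts mass $w_s$ at $\sqrt T(\bar\theta_T-\hat\theta_{T,s})$. If all $u_s$ vanish, set $\bar\theta_T=\hat\theta_{T,0}$ and let $\hat\mu_T$ be the point mass at zero.

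## 4 Existence and Measurability

The estimator is well defined without any continuity in $\theta$.

**Theorem 1.** (Existence) *Under Assumptions 1 and 2, the runs, the weights, $\bar\theta_T$ and $\hat\mu_T$ exist and are measurable.*

## 5 Consistency and Convergence Rate

Let $\beta^*:\Theta\to\mathcal B$ be the binding function, and write $D(\theta)=\beta^*(\theta)-\beta^*(\theta_0)$. We need one derivative at one point.

**Assumption 3.** (i) *For every $\epsilon>0$, $\inf\{\|D(\theta)\|:\theta\in\Theta,\ \|\theta-\theta_0\|\ge\epsilon\}>0$.*

(ii) *There is a bounded linear map $A:\mathbb X\to\mathcal B$ with $\|Ah\|\ge c\|h\|$ such that*
$$\omega(t):=\sup_{\theta\in\Theta,\ 0<\|\theta-\theta_0\|\le t}\frac{\|D(\theta)-A(\theta-\theta_0)\|}{\|\theta-\theta_0\|}\to0\quad\text{as }t\to0.$$

The two parts together give
$$\|D(\theta)\|\ge c\min(\|\theta-\theta_0\|,1)\quad\text{for all }\theta\in\Theta.\tag{3}$$
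The range $V=A(\mathbb X)$ is closed. It need not be complemented, so $A$ may have no bounded linear left inverse on $\mathcal B$.

Next define the normalized errors
$$\zeta_T=\sqrt T\big(\hat\beta_T-\beta^*(\theta_0)\big),\qquad \nu_{T,s}(\theta)=\sqrt T\big(\tilde\beta_{T,s}(\theta)-\beta^*(\theta)\big).$$

**Assumption 4.** *There are Borel maps $\xi_T$ into $\mathcal B$ such that, with $\xi_{T,s}=\xi_T(\varepsilon_s)$:*

(i) $\displaystyle e_{T,s}:=\sup_{\theta\in\Theta_T}\frac{\|\nu_{T,s}(\theta)-\xi_{T,s}\|}{1+\sqrt T\|D(\theta)\|}\xrightarrow{p}0$;

(ii) *$\zeta_T\xrightarrow{d}Z$ and $\xi_{T,s}\xrightarrow{d}Z$, where $Z$ is a centred Gaussian element of $\mathcal B$.*

Usually $\xi_{T,s}=\nu_{T,s}(\theta_0)$. Part (i) is an equicontinuity condition of the kind used by Pakes and Pollard (1989). It allows jumps in $\theta$, and it is the only condition that can limit the size of the sieves. The covariance of $Z$ may be degenerate.

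The following preliminary result uses their argument.

**Theorem 2.** (Rate of a Single Run) *Let Assumptions 1–4 hold and $\operatorname{dist}(\theta_0,\Theta_T)=O(T^{-1/2})$. Then $\sqrt T\|\hat\theta_{T,0}-\theta_0\|=O_p(1)$. If $\lambda_T=o(\sqrt T)$, then also $\bar\theta_T\xrightarrow{p}\theta_0$.*

## 6 Asymptotic Normality

For a centred limit we require the sieve bias to be negligible. Put $H_T=\sqrt T(\Theta_T-\theta_0)$.

**Assumption 5.** *$\operatorname{dist}(h,H_T)\to0$ for every $h\in\mathbb X$.*

If the sieves are dense in nested linear spaces with dense union, this says just that $\operatorname{dist}(\theta_0,\Theta_T)=o(T^{-1/2})$.

To state the tuning condition, write
$$|z|_V=\operatorname{dist}(z,V),\qquad a_T(z)=\operatorname{dist}(z,AH_T)-|z|_V ,$$
and let $Z'$ be an independent copy of $Z$. Call $\delta_T\to0$ an *accuracy sequence* if, for all large $T$,

- $\delta_T\ge T^{-1/4}$ and $\delta_T\ge\omega(T^{-1/4})$;
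- the laws of $\zeta_T$ and $\xi_{T,1}$ are at Prokhorov distance less than $\delta_T$ from that of $Z$;
- $\mathbb P(e_{T,1}>\delta_T)\le\delta_T$ and $\mathbb P(a_T(Z-Z')>\delta_T)\le\delta_T$.

Assumption 5 gives $a_T(z)\to0$ for each $z$. An accuracy sequence therefore always exists under Assumptions 1–5.

**Assumption 6.** *$\lambda_T\to\infty$, $\lambda_T=o(\log S_T)$, and $\lambda_T=o(\log(1/\delta_T))$ for some accuracy sequence.*

Every sequence $S_T\to\infty$ admits such a $\lambda_T$. If $\delta_T=O(T^{-a})$ for some $a>0$, which need not be known, one may take
$$\lambda_T=\sqrt{\log\min(T,S_T)}.\tag{4}$$

We now describe the limit. Let $V^\perp\subseteq\mathcal B^*$ be the annihilator of $V$. The variables $\ell(Z)$ with $\ell\in V^\perp$ are the limiting errors in the overidentifying restrictions. Set
$$R=\mathbb E\big[Z\mid \ell(Z),\ \ell\in V^\perp\big],\qquad G=A^{-1}(Z-R).\tag{5}$$
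By Lemma 1, $G$ is a well-defined centred Gaussian element of $\mathbb X$, independent of $R$. In finite dimensions, if $Z\sim N(0,\Sigma)$ with $\Sigma$ invertible, then $G\sim N(0,(A^\top\Sigma^{-1}A)^{-1})$. This is the limit under optimal weighting and without simulation noise.

The following is the main result.

**Theorem 3.** (Asymptotic Normality) *Under Assumptions 1–6,*
$$\big(\zeta_T,\ \sqrt T(\bar\theta_T-\theta_0)\big)\xrightarrow{d}(Z,G)\quad\text{in }\mathcal B\times\mathbb X .$$
*Moreover, the Prokhorov distance between $\hat\mu_T$ and the law of $G$ tends to zero in probability.*

**Corollary 1.** (Confidence Balls) *Let Assumptions 1–6 hold, let $G$ not be almost surely zero, and let $\alpha\in(0,1)$. If $\hat c_T$ is the $(1-\alpha)$-quantile of the norm under $\hat\mu_T$, then*
$$\mathbb P\big(\sqrt T\|\bar\theta_T-\theta_0\|\le\hat c_T\big)\to1-\alpha .$$

Gaussian limits for Hadamard differentiable functionals follow by the delta method. If $\Theta$ is not convex, $\bar\theta_T$ may be replaced by a sieve point that is nearest to it up to $1/T$. This does not affect the limit, because $\operatorname{dist}(G,H_T)\to0$.

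## 7 Efficiency

A shift of $\theta_0$ by $h/\sqrt T$ shifts the normalized binding function by $Ah$ to first order. Accordingly, call a Borel map $U:\mathcal B\to\mathbb X$ *equivariant* if $U(z+Ah)=U(z)+h$. For any criterion $\mu$, the map $z\mapsto\arg\min_h\mu(z-Ah)$ is equivariant when it is uniquely defined and Borel. Our first comparison is with all such maps.

Our second comparison is with all regular estimators based on the full sample. An estimator is *regular* along a linear space $\mathbb X_0\subseteq\mathbb X$ if its normalized error under $\theta_0+h/\sqrt T$ has the same limit law for every $h\in\mathbb X_0$. Let $\mathcal H$ be the $L^2$-closure of $\{\ell(Z):\ell\in\mathcal B^*\}$, and put
$$\mathcal H_1=\{W\in\mathcal H:\mathbb E[ZW]\in V\}.$$
The next assumption is a version of the condition that the auxiliary statistics span the scores; compare Gallant and Tauchen (1996).

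**Assumption 7.** *There is a linear space $\mathbb X_0\subseteq\mathbb X$ with the following properties.*

(i) *For each $h\in\mathbb X_0$, the point $\theta_0+h/\sqrt T$ lies in $\Theta$ for large $T$. The log-likelihood ratio of the sample at this point against $\theta_0$ is $\Delta_T(h)-\frac12\mathbb E\Delta(h)^2+o_p(1)$, where*
$$(\zeta_T,\Delta_T(h))\xrightarrow{d}(Z,\Delta(h)),\qquad \Delta(h)\in\mathcal H,\qquad \mathbb E[Z\Delta(h)]=Ah .$$

(ii) *$\{\Delta(h):h\in\mathbb X_0\}$ is dense in $\mathcal H_1$.*

**Theorem 4.** (Efficiency) *Let Assumptions 1–6 hold.*

(i) *If $U$ is equivariant and the simulation noise $Y\in\mathcal B$ is independent of $Z$, then $U(Z-Y)$ equals $G$ plus a term independent of $G$.*

(ii) *Under Assumption 7, $\bar\theta_T$ is regular along $\mathbb X_0$. The limit law of every estimator that is regular along $\mathbb X_0$ is the law of $G$ convolved with a probability measure.*

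## 8 An Application

Let $(\sigma_t)$ be an unobserved stationary Markov chain on $\{1,\dots,r\}$, with transition matrix $P$ and stationary law $\pi$. Given the chain, the observations $x_t\in[0,1]$ are independent with distribution functions $F_{\sigma_t}$. The parameter is $\theta=(P,F_1,\dots,F_r)$, and $r\ge2$ is known.

Fix $\kappa\in(0,1/r)$ and a partition of $(0,1]$ into $p=2^{k_0}$ consecutive intervals $I_1,\dots,I_p$ of equal length. Dyadic intervals are taken open on the left. The parameter space $\Theta$ consists of all $\theta$ with $P_{ij}>\kappa$, atomless $F_j$, and $F_1(1/p)<\dots<F_r(1/p)$. The last condition fixes the labels.

The space $\mathbb X$ consists of pairs $h=(q,g)$. Here $q$ is an $r\times r$ matrix with zero row sums, and $g_1,\dots,g_r\in C[0,1]$ vanish at both endpoints. The norm is the largest of the numbers $|q_{ij}|$ and $\sup_y|g_j(y)|$.

**Assumption 8.** *At $\theta_0\in\Theta$, the matrix $P$ is invertible, the $p\times r$ matrix $O=(F_j(I_a))_{a,j}$ has rank $r$, and each $F_j$ has a density bounded above and away from zero.*

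No smoothness of the densities is assumed.

*Sieves.* Take any integers $n_T\ge\max(k_0,\log_2T)$. The sieve contains those $\theta\in\Theta$ whose $F_j$ are linear between consecutive multiples of $2^{-n_T}$, with $P$ and the values at the knots rational.

*Statistics.* Enumerate all finite products of dyadic intervals as $B_1,B_2,\dots$. Allowing repetitions, arrange that $B_L$ has $m_L\le L$ factors, each of length at least $2^{-L}$. Let $\mathcal B=C([0,1],\mathbb R^{p\times p})\times\ell^1$, normed by the sum of the entrywise supremum norm and the $\ell^1$ norm. The binding function has components
$$\Gamma_\theta(y)_{ab}=\mathbb P_\theta(x_1\in I_a,\ x_2\le y,\ x_3\in I_b),\qquad 2^{-L}\,\mathbb P_\theta\big((x_1,\dots,x_{m_L})\in B_L\big),\quad L\ge1 .$$
The auxiliary statistic replaces these probabilities by frequencies over all complete windows. Its first component is computed at the multiples of $2^{-n_T}$ and interpolated linearly. Its coordinates with $L>\log_2T$ are set to zero.

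*Simulator.* The seed consists of independent uniform variables $(U_t,U'_t)_{t\in\mathbb Z}$. If $U_t\le r\kappa$, the chain regenerates at $\sigma_t=\lceil U_t/\kappa\rceil$. Otherwise, split $(r\kappa,1]$ into consecutive intervals of lengths $P_{\sigma_{t-1},j}-\kappa$, and let $\sigma_t$ be the index of the interval containing $U_t$. Starting at the last regeneration before time $1$ gives a stationary path. Finally set $x_t=F_{\sigma_t}^{-1}(U'_t)$. The resulting statistics are discontinuous in $\theta$.

**Theorem 5.** (Hidden Markov Models) *Let Assumption 8 hold, let $S_T\to\infty$ at any rate, and choose $\lambda_T$ by (4). Then Assumptions 1–7 hold with $\mathbb X_0=\{(q,g)\in\mathbb X: g\text{ is Lipschitz}\}$, and $G$ is not almost surely zero.*

*Consequently $\sqrt T(\bar\theta_T-\theta_0)$ converges in distribution, in the supremum norm, to a Gaussian limit. The estimator is semiparametrically efficient, and Corollary 1 gives asymptotically exact simultaneous confidence bands for $P$ and $F_1,\dots,F_r$.*

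## 9 Final Remarks

The results concern the weighted estimator (2) with $S_T\to\infty$. We do not claim that a single minimization with a fixed number of paths is asymptotically Gaussian. Nor do we bound the speed of the Gaussian approximation or the cost of solving (1).

Assumption 3 is a well-posedness condition in the chosen norm. In Section 8 it holds for the distribution functions, and no $\sqrt T$ rate is claimed for their densities. The theory thus complements the results of Chen and Pouzo (2015) and Forneron (2023) on functionals in ill-posed models.

## A Propositions and Lemmas

Standard facts on Gaussian measures, including Fernique's theorem and series expansions, can be found in Bogachev (1998). The first proposition records two elementary obstructions mentioned in the introduction.

**Proposition 1.** (Limits of the Smooth Approach) *Let $\theta_0$ be an interior point of $\Theta$.*

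(i) *Let $\beta^*$ map $\Theta$ into a countable product of normed spaces. Suppose each coordinate takes values in a compact set and is Fréchet differentiable at $\theta_0$. If the derivative has a continuous inverse on its range for the product topology, then $\dim\mathbb X<\infty$.*

(ii) *Let a real function be minimized at $\theta_0$ and twice Fréchet differentiable there. If its Hessian $H:\mathbb X\to\mathbb X^*$ satisfies $\|Hh\|\ge c\|h\|$, then $\mathbb X$ is isomorphic to a Hilbert space.*

*Proof.* (i) Write $A_L$ and $D_L$ for the coordinates of the derivative and of $D$. Continuity of the inverse gives $\|h\|\le C\max_{L\le n}\|A_Lh\|$ for some $n$. As $t\to0$, the image of the unit ball under $A_L$ lies within $o(1)$ of the totally bounded set $t^{-1}D_L(\Theta)$. Hence each $A_L$ is compact, and the unit ball of $\mathbb X$ is totally bounded.

(ii) The form $H$ is symmetric and nonnegative. By Cauchy–Schwarz, $c^2\|h\|^2\le\|Hh\|^2\le\|H\|\,H(h,h)$. So $H(h,h)^{1/2}$ is an equivalent norm. □

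**Proposition 2.** (Countably Many Auxiliary Statistics) *Let the statistics have factors in separable Banach spaces $\mathcal B_L$, $L\in\mathbb N$, with each $\beta^*_L$ bounded on $\Theta$. Suppose there are sequences $(A_L)$, $(\xi_{T}^L)$ and $(Z^L)$ with which, for every $n\ge L_0$, the first $n$ factors jointly satisfy Assumptions 2–4. Then there are weights $c_L>0$ and $L_T\to\infty$, possibly depending on $\theta_0$, such that*
$$\sum_{L\le L_T}c_L\|\hat\beta^L_T-\tilde\beta^L_{T,s}(\theta)\|$$
*is a criterion as in Section 3 that satisfies Assumptions 2–4 with $Z=(Z^L)_{L\ge1}$.*

*Proof.* Boundedness and differentiability give constants $K_L\ge1+\|A_L\|+\mathbb E\|Z^L\|$ with $\|D_L(\theta)\|\le K_L\min(\|\theta-\theta_0\|,1)$. Put $c_L=2^{-L}/K_L$, and let $\mathcal B$ be the space of sequences with finite norm $\sum_Lc_L\|b_L\|$. Subtract $\beta^*_L(\theta_0)$ from each factor, which does not alter the criterion. Assumption 3 follows from the first $L_0$ factors and dominated convergence.

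Now set the observed and simulated factors beyond $n$, and those of $\xi_T$, to zero. For fixed $n$, the retained factors contribute $o_p(1)$ to $e_{T,s}$. By (3), the others contribute at most $C2^{-n}$. The truncated $\zeta_T$ and $\xi_{T,s}$ converge in distribution to the truncation of $Z$, which is within $2^{-n}$ of $Z$ in $L^1$. A diagonal choice $n=L_T$ gives Assumption 4. □

The next lemma is standard Gaussian conditioning; see Steinwart (2024) for a general treatment by martingales.

**Lemma 1.** (Gaussian Decomposition) *In (5), $Z-R\in V$ almost surely, and $G$ and $R$ are independent centred Gaussian elements. For $\ell\in\mathcal B^*$, the variable $\ell(AG)$ is the orthogonal projection of $\ell(Z)$ on $\mathcal H_1$. There are finite-rank operators $\Lambda_n$ on $\mathcal B$ with*
$$\|\Lambda_nz\|\le C_n|z|_V,\qquad \mathbb E\|R-\Lambda_nR\|\to0 .$$

*Proof.* Let $\mathcal H_0$ be the $L^2$-closure of $\{\ell(Z):\ell\in V^\perp\}$. Since $V$ is closed, $\mathcal H_1$ is its orthogonal complement in $\mathcal H$. Choose $\ell_j\in V^\perp$ such that the $\ell_j(Z)$ form an orthonormal basis of $\mathcal H_0$, possibly finite or empty. Put
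$$\Lambda_nz=\sum_{j\le n}\ell_j(z)\,\mathbb E[Z\ell_j(Z)].$$
This operator vanishes on $V$, which gives the first bound.

We have $\Lambda_nZ=\mathbb E[Z\mid\ell_1(Z),\dots,\ell_n(Z)]$, so $\Lambda_nZ\to R$ in $L^1$ by martingale convergence. Hence $\ell(R)$ is the projection of $\ell(Z)$ on $\mathcal H_0$, and $\ell(Z-R)$ is its projection on $\mathcal H_1$. It follows that $R$ and $Z-R$ are jointly Gaussian and independent.

For $\ell\in V^\perp$ we get $\ell(Z-R)=0$ almost surely. By separability, $V$ is the intersection of the kernels of countably many such $\ell$. Thus $Z-R\in V$ almost surely, and $\Lambda_nR=\Lambda_nZ\to R$ in $L^1$. □

We use the following theorem of Hargé (2004). *If $g$ is standard normal in $\mathbb R^d$, and $Y$ has a log-concave density with respect to the law of $g$, then $\mathbb E\varphi(Y-\mathbb EY)\le\mathbb E\varphi(g)$ for every convex $\varphi$.* It implies the Brascamp–Lieb bound $\operatorname{Cov}Y\le I$. Covariance bounds of this kind also appear in recent work on Gaussian differentiation (arXiv:2612.20851).

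**Lemma 2.** (Tilting at a Typical Point) *Let $\rho$ be a centred Gaussian measure on $\mathcal B$, and let $N_0$ and $N$ be continuous seminorms. Let $\rho_x(dz)$ be the probability measure proportional to $e^{-N_0(x-z)}\rho(dz)$. Then*
$$\iint N(z)\,\rho_x(dz)\,\rho(dx)\le\Big(1+\frac\pi2\Big)\int N\,d\rho .$$

*Proof.* First let $\rho$ be the law of a standard normal vector $g$ in $\mathbb R^d$, and let $m(x)$ be the mean of $\rho_x$. Hargé's theorem gives
$$\int N(z-m(x))\,\rho_x(dz)\le\mathbb EN(g),\qquad 0\le\operatorname{Cov}\rho_x\le I.\tag{6}$$
Under $\rho_x$, the vector $v=x-z$ has density proportional to $\exp(\langle x,v\rangle-N_0(v)-|v|^2/2)$. Differentiating its mean in $x$ yields $\nabla m(x)=I-\operatorname{Cov}\rho_x$, so $\nabla m(x)$ is a contraction. Since $N_0$ is even, $m$ is odd and $\mathbb Em(g)=0$.

Let $g'$ be an independent copy of $g$. For any contraction $K$, the vector $Kg+(I-KK^\top)^{1/2}g'$ is standard normal. Jensen's inequality therefore gives $\mathbb EN(Kg)\le\mathbb EN(g)$.

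Put $g_t=g\sin t+g'\cos t$. Its derivative $\dot g_t$ is standard normal and independent of $g_t$. Hence
$$\mathbb EN(m(g))\le\mathbb EN\big(m(g)-m(g')\big)\le\int_0^{\pi/2}\mathbb EN\big(\nabla m(g_t)\dot g_t\big)\,dt\le\frac\pi2\,\mathbb EN(g).$$
Together with (6), this proves the standard normal case. Composing the seminorms with a linear map gives the result for every $\rho$ with finite-dimensional support.

In general, let $X$ and $X'$ be independent with law $\rho$. Let $X_d$ and $X_d'$ be the partial sums of their Gaussian series, which converge almost surely and in $L^1$. The left side of the claim equals
$$\mathbb E\big[N(X')e^{-N_0(X-X')}/k(X)\big],\qquad k(x)=\mathbb Ee^{-N_0(x-X')}>0 .$$
The corresponding functions $k_d$ converge uniformly to the continuous function $k$. Fatou's lemma completes the proof. □

**Lemma 3.** (Concentration in Norm) *Let $\rho$ be the law of $R$, and let $\rho_{\lambda,x}(dz)$ be the probability measure proportional to $e^{-\lambda|x-z|_V}\rho(dz)$. Then*
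$$\iint\|x-z\|\,\rho_{\lambda,x}(dz)\,\rho(dx)\to0\quad\text{as }\lambda\to\infty .$$

*Proof.* Put $f_\lambda(x)=\int|x-z|_V\,\rho_{\lambda,x}(dz)$. Its derivative in $\lambda$ is minus a variance, so $f_\lambda\le f_0\in L^1(\rho)$. For $x$ in the support of $\rho$ and $\epsilon>0$,
$$f_\lambda(x)\le2\epsilon+\frac{e^{-\lambda\epsilon}f_0(x)}{\rho\{z:|x-z|_V\le\epsilon\}}.$$
Thus $\int f_\lambda\,d\rho\to0$ by dominated convergence.

By Lemma 1,
$$\|x-z\|\le C_n|x-z|_V+\|x-\Lambda_nx\|+\|z-\Lambda_nz\|.$$
Apply Lemma 2 with $N_0=\lambda|\cdot|_V$ and $N(z)=\|z-\Lambda_nz\|$. The integral in the statement is then at most
$$C_n\int f_\lambda\,d\rho+\Big(2+\frac\pi2\Big)\mathbb E\|R-\Lambda_nR\| .$$
Let $\lambda\to\infty$ and then $n\to\infty$. □

## B Proofs

Throughout, $h_s=\sqrt T(\hat\theta_{T,s}-\theta_0)$ and $d(\theta)=\sqrt TD(\theta)$. Note that
$$\sqrt TQ_{T,s}(\theta)=\|\zeta_T-\nu_{T,s}(\theta)-d(\theta)\|.\tag{7}$$

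### B.1 Proof of Theorem 1

The infimum in (1) is finite and is taken over countably many measurable functions. The set of sieve points satisfying (1) is therefore nonempty, and its first index is measurable. The other quantities are Borel functions of the runs and their fits. □

### B.2 Proof of Theorem 2

By (7), for all $\theta\in\Theta_T$,
$$\big|\sqrt TQ_{T,0}(\theta)-\|d(\theta)\|\big|\le\|\zeta_T\|+\|\xi_{T,0}\|+e_{T,0}(1+\|d(\theta)\|).$$
There are deterministic sieve points with $\|d(\theta)\|=O(1)$, so $J_0=O_p(1)$. Evaluating the inequality at $\hat\theta_{T,0}$ gives $(1-e_{T,0})\|d(\hat\theta_{T,0})\|\le O_p(1)$. By (3), $\|h_0\|=O_p(1)$. Finally, $\|\bar\theta_T-\hat\theta_{T,0}\|\le\lambda_T/\sqrt T$ by construction. □

### B.3 Proof of Theorem 3

Write $\delta=\delta_T$ and $M=\lambda^{3/4}$. Then $M\to\infty$ and $M=o(\log T)$.

Call a real random sequence $Y_T$ *negligible* if $e^{K\lambda}Y_T\xrightarrow{p}0$ for every constant $K$. This property is preserved by sums, by positive powers of the absolute value, and by multiplication by powers of $\lambda$ or by $\exp(\lambda O_p(1))$. By Assumption 6, $\delta$ and $1/S$ are negligible.

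*Step 1: Coupling.* For each large $T$, apply Strassen's theorem (Dudley, 2002, Section 11.6) separately to the data and to each seed. On an enlarged space this gives independent Gaussian elements $Z,Z_1,\dots,Z_S$, each with the law in Assumption 4, such that
$$\mathbb P(\|\zeta_T-Z\|>\delta)\le\delta,\qquad \mathbb P(\|\xi_{T,s}-Z_s\|>\delta)\le\delta .$$
Decompose $Z=AG+R$ and $Z_s=AG_s+R_s$ as in Lemma 1. Put $y_s=Z-Z_s$, so that $|y_s|_V=|R-R_s|_V$.

Call run $s\ge1$ *good* if
$$\|Z_s\|\le M,\qquad\|\xi_{T,s}-Z_s\|\le\delta,\qquad e_{T,s}\le\delta,\qquad a_T(y_s)\le\delta .$$
By Fernique's theorem, each run fails to be good with probability at most $\epsilon_T=3\delta+C\exp(-c\lambda^{3/2})$, which is negligible. By Theorem 2, the event
$$\Omega_T=\{\|Z\|\le M,\ \|\zeta_T-Z\|\le\delta,\ \|h_0\|\le M\}$$
has probability tending to one. The pathwise bounds below are asserted on $\Omega_T$ for large $T$.

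*Step 2: Good runs.* We claim that every good run satisfies
$$\|h_s\|\le CM,\qquad \big|J_s-|y_s|_V\big|\le CM\delta,\qquad \|y_s-Ah_s\|\le|y_s|_V+CM\delta.\tag{8}$$
By (7), for every $\theta\in\Theta_T$,
$$\big|\sqrt TQ_{T,s}(\theta)-\|y_s-d(\theta)\|\big|\le\delta(3+\|d(\theta)\|).\tag{9}$$
If $h=\sqrt T(\theta-\theta_0)$ has norm at most $T^{1/4}$, then also
$$\|d(\theta)-Ah\|\le\delta\|h\|.\tag{10}$$

Choose $h\in H_T$ with $\|y_s-Ah\|\le|y_s|_V+2\delta$. Since $\|y_s\|\le2M$, we have $\|h\|\le CM$. Then (1), (9) and (10) give $J_s\le|y_s|_V+CM\delta$.

Next, (9) at $\hat\theta_{T,s}$ gives $(1-\delta)\|d(\hat\theta_{T,s})\|\le J_s+\|y_s\|+3\delta\le CM$. By (3), $\|h_s\|\le CM$. So (10) applies to $h_s$, and
$$\big|J_s-\|y_s-Ah_s\|\big|\le CM\delta .$$
Since $\|y_s-Ah_s\|\ge|y_s|_V$, this proves (8).

Now $A(h_s-G+G_s)=(Ah_s-y_s)+(R-R_s)$ and $|y_s|_V\le\|R-R_s\|$. Hence good runs satisfy
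$$\|h_s-G+G_s\|\le C\big(\|R-R_s\|+M\delta\big).\tag{11}$$
They are not trimmed, because $\|h_s-h_0\|\le CM\le\lambda$.

*Step 3: Ideal weights.* Put
$$v_s=e^{-\lambda|y_s|_V},\qquad \bar v=\frac1S\sum_sv_s,\qquad w_s^\circ=\frac{v_s}{S\bar v}.$$
By Jensen's inequality,
$$\bar v\ge\exp\Big(-\lambda\Big(\|Z\|+\frac1S\sum_s\|Z_s\|\Big)\Big),\qquad \mathbb E[v_1\mid Z]\ge\exp\big(-\lambda(\|Z\|+\mathbb E\|Z\|)\big).\tag{12}$$
Both reciprocals are therefore at most $\exp(\lambda O_p(1))$.

By (8), $|u_s-v_s|\le C\lambda M\delta$ for good runs. For the other runs $|u_s-v_s|\le1$, and their proportion is $O_p(\epsilon_T)$. Thus $\sum_s|u_s-v_s|/(S\bar v)$ is negligible. In particular $\sum_su_s>0$ with probability tending to one, and
$$\sum_s|w_s-w_s^\circ|\le\frac{2}{S\bar v}\sum_s|u_s-v_s|\quad\text{is negligible.}\tag{13}$$

*Step 4: Averages under the ideal weights.* Let $f$ be a real Borel function with $\mathbb Ef(Z,Z_1)^2<\infty$. Conditionally on $Z$, the terms $v_sf(Z,Z_s)$ are i.i.d. Their average differs from $\mathbb E[v_1f(Z,Z_1)\mid Z]$ by $O_p(S^{-1/2})$, which is negligible. Applying this also to $f=1$ and using (12), we obtain
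$$\sum_sw_s^\circ f(Z,Z_s)-\frac{\mathbb E[v_1f(Z,Z_1)\mid Z]}{\mathbb E[v_1\mid Z]}\xrightarrow{p}0 .$$

For $f(Z,Z_s)=\|R-R_s\|$, the ratio is $\int\|R-z\|\rho_{\lambda,R}(dz)$. Lemma 3 gives
$$\sum_sw_s^\circ\|R-R_s\|\xrightarrow{p}0.\tag{14}$$
The weight $v_1$ is a function of $(R,R_1)$, and $G_1$ is independent of $(Z,R_1)$. Therefore
$$\sum_sw_s^\circ\varphi(G_s)\xrightarrow{p}\mathbb E\varphi(G)\quad\text{whenever }\mathbb E\varphi(G)^2<\infty.\tag{15}$$

Given $\epsilon>0$, choose a Borel map $\psi:\mathbb X\to\mathbb X$ with finitely many values and $\mathbb E\|G-\psi(G)\|<\epsilon$. Then $\|\mathbb E\psi(G)\|<\epsilon$. Apply (15) to the indicators of the level sets of $\psi$ and to $x\mapsto\|x-\psi(x)\|$. This gives $\|\sum_sw_s^\circ G_s\|\le2\epsilon+o_p(1)$, so
$$\sum_sw_s^\circ G_s\xrightarrow{p}0.\tag{16}$$

*Step 5: Conclusion.* Put $h_s^\dagger=h_s\mathbf 1\{\|h_s-h_0\|\le\lambda\}$, so that $\|h_s^\dagger\|\le2\lambda$. We claim that
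$$\sum_sw_s^\circ\|h_s^\dagger-G+G_s\|\xrightarrow{p}0.\tag{17}$$
The good runs contribute $o_p(1)$ by (11) and (14). The others contribute at most
$$\frac1{\bar v}\cdot\frac1S\sum_s\mathbf 1\{s\text{ is not good}\}\,(2\lambda+\|G\|+\|G_s\|).$$
By Cauchy–Schwarz, the average has expectation at most $2\lambda\epsilon_T+C\epsilon_T^{1/2}$. With (12), this proves (17).

Combining (13), (16) and (17),
$$\sqrt T(\bar\theta_T-\theta_0)=\sum_sw_sh_s^\dagger=\sum_sw_s^\circ h_s^\dagger+o_p(1)=G+o_p(1).$$
Since $\zeta_T=Z+o_p(1)$, the first assertion follows.

For bounded Lipschitz $\varphi$, the last display together with (13), (17) and (15) gives
$$\int\varphi\,d\hat\mu_T=\sum_sw_s^\circ\varphi(G-h_s^\dagger)+o_p(1)=\sum_sw_s^\circ\varphi(G_s)+o_p(1)\xrightarrow{p}\mathbb E\varphi(G).$$
Countably many such functions determine weak convergence on the separable space $\mathbb X$. This proves the second assertion. □

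### B.4 Proof of Corollary 1

Centred Gaussian measures are log-concave and charge every ball around zero. So $t\mapsto\log\mathbb P(\|G\|\le t)$ is finite, concave and nondecreasing on $(0,\infty)$. Since $G$ is not zero, this function is negative with limit zero, and $\mathbb P(G=0)=0$. The distribution function of $\|G\|$ is therefore continuous and strictly increasing on $[0,\infty)$. By Theorem 3, $\hat c_T$ converges in probability to its $(1-\alpha)$-quantile, and the claim follows. □

### B.5 Proof of Theorem 4

(i) Equivariance gives $U(Z-Y)=G+U(R-Y)$, and $G$ is independent of $(R,Y)$.

(ii) Since $\Delta(h)\in\mathcal H_1$, Lemma 1 gives $A\,\mathbb E[G\Delta(h)]=\mathbb E[Z\Delta(h)]=Ah$. Hence
$$\mathbb E[G\Delta(h)]=h\quad\text{for all }h\in\mathbb X_0.\tag{18}$$
Both $G$ and $\Delta(h)$ are measurable functions of $Z$. Theorem 3 and Assumption 7 therefore identify every subsequential limit of $(\zeta_T,\Delta_T(h),\sqrt T(\bar\theta_T-\theta_0))$ as $(Z,\Delta(h),G)$. The same holds for finitely many directions at once. By Le Cam's third lemma and (18), $\sqrt T(\bar\theta_T-\theta_0)\xrightarrow{d}G+h$ under $\theta_0+h/\sqrt T$. This is regularity.

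The map $W\mapsto\mathbb E[ZW]$ is injective on $\mathcal H$, so $\Delta$ is linear. Give $\mathbb X_0$ the inner product $\mathbb E\Delta(h)\Delta(h')$. The local experiments are asymptotically normal for this inner product, and by (18) the inclusion $\mathbb X_0\to\mathbb X$ is bounded.

The convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2) now applies. It states that every regular limit has a centred Gaussian convolution factor under which $\phi\in\mathbb X^*$ has standard deviation
$$\sup\{\phi(h):h\in\mathbb X_0,\ \|\Delta(h)\|_2\le1\}.$$
By Hahn–Banach, $\phi=\ell\circ A$ for some $\ell\in\mathcal B^*$, so $\phi(G)\in\mathcal H_1$. By (18) and Assumption 7(ii), the supremum equals $\|\phi(G)\|_2$. The Gaussian factor is thus the law of $G$. □

### B.6 Proof of Theorem 5

Assumptions 1 and 2 hold by construction. Steps 1–4 establish Assumptions 3–5 with an accuracy sequence of order $T^{-a}$ for some $a>0$. Assumption 6 then follows from (4). Steps 5 and 6 establish Assumption 7, and (18) shows that $G$ is not zero.

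For $k\ge k_0$, let $\Pi_k$ denote linear interpolation at the multiples of $2^{-k}$. On parameters and directions it leaves the matrix component unchanged. On $\mathcal B$ it also sets the coordinates with $L>k$ to zero. It is a contraction on both $\mathbb X$ and $\mathcal B$.

*Step 1: The binding function.* A probability involving $m$ consecutive observations is a sum, over hidden paths, of products of $2m$ factors. These are one entry of $\pi$, $m-1$ entries of $P$, and $m$ emission probabilities.

The set $\Theta$ is convex. On it, $\pi$ has bounded first and second derivatives in $P$, and all entries of $\pi$ and $P$ exceed $\kappa$. The first two derivatives of such a probability in direction $h$ are therefore bounded by $Cm\|h\|$ and $Cm^2\|h\|^2$. Since $\sum_LL^22^{-L}<\infty$, the derivative $A$ is bounded and $\omega(t)=O(t)$.

For identification we use the spectral method of Anandkumar et al. (2012). With $K_1=O\operatorname{diag}(\pi)P$ and $K_2=OP^\top$,
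$$\Gamma_\theta(y)=K_1\operatorname{diag}\big(F_1(y),\dots,F_r(y)\big)K_2^\top.\tag{19}$$
Let $K_{1,0}$ and $K_{2,0}$ be these matrices at $\theta_0$. Both have rank $r$. For a continuous matrix function $\Gamma$, put $N(y)=K_{1,0}^\top\Gamma(y)K_{2,0}$.

If $\Gamma$ is near $\Gamma_{\theta_0}$, then $N(1)$ is invertible and $N(1/p)N(1)^{-1}$ has $r$ simple real eigenvalues. Its spectral projections $E_1,\dots,E_r$, ordered by increasing eigenvalue, depend smoothly on $\Gamma$. If moreover $\Gamma=\Gamma_\theta$, then by (19) the matrix $K_{1,0}^\top K_1$ is invertible and diagonalizes every $N(y)N(1)^{-1}$. The labelling convention yields
$$F_j(y)=\operatorname{tr}\big(E_jN(y)N(1)^{-1}\big).$$
This determines $O$, which has rank $r$ on a small enough neighbourhood. The cell probabilities of $(x_1,x_2)$ are linear in $\Gamma$ and form the matrix $O\operatorname{diag}(\pi)PO^\top$. They therefore determine $P$ smoothly.

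We have constructed a smooth map $\Psi$ on a neighbourhood of $\Gamma_{\theta_0}$ with $\Psi(\Gamma_\theta)=\theta$ whenever $\Gamma_\theta$ lies in that neighbourhood. This gives Assumption 3(i). For $h\in\mathbb X_0$, the point $\theta_0+th$ lies in $\Theta$ for small $|t|$. Differentiating $\Psi(\Gamma_{\theta_0+th})=\theta_0+th$ gives $\|h\|\le C\|Ah\|$. As $\mathbb X_0$ is dense, Assumption 3(ii) follows.

*Step 2: Equicontinuity.* Take $\xi_{T,s}=\nu_{T,s}(\theta_0)$, which has the same law as $\zeta_T$. At $\theta_0$ and on the sieve, interpolation and truncation bias the statistic by at most $C/T$.

Let $w=\lceil C\log T\rceil$ with $C$ large. In the indicator for the window starting at time $t$, restart the chain from state $1$ at time $t-w$. Regeneration times do not depend on $\theta$. So with probability at least $1-T^{-2}$ this changes no indicator for any $\theta$, and it changes each expectation by at most $T^{-3}$. Restarted indicators whose starting times are at least $2w$ apart depend on disjoint parts of the seed.

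For each pair $(a,b)$, and each $L\le\log_2T$, the restarted indicator is a fixed Boolean function of comparisons between $O(\log T)$ uniform variables and a vector $\tau$ of $O(\log T)$ thresholds in $[0,1]$. Denote it by $f_\tau$. The thresholds are shifted partial row sums of $P$ and values of the $F_j$, so they are uniformly Lipschitz in $\theta$. As $\tau$ ranges over a cube of side $\epsilon$, the function $f_\tau$ is constant outside an event of probability at most $C\epsilon\log^2T$.

Let $\mathbb G_Tf$ be $\sqrt T$ times the centred frequency of $f$. Split the times into $2w$ residue classes, within which the terms are independent. Apply Bernstein's inequality to three families: the $f_\tau$ on a grid of mesh $1/T$, their pairwise differences, and the indicators of the exceptional events of the grid cubes. There are at most $\exp(C\log^2T)$ such functions. A union bound shows that, with probability at least $1-C/T$,
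$$|\mathbb G_Tf_\tau|\le(\log T)^C,\qquad|\mathbb G_T(f_\tau-f_{\tau'})|\le(\log T)^C\big(\|\tau-\tau'\|_\infty^{1/2}+T^{-1/2}\big)\tag{20}$$
for all these statistics and all $\tau,\tau'$.

Since $\Theta$ has diameter at most one, (3) and (20) give, with probability at least $1-C/T$,
$$e_{T,s}\le(\log T)^C\sup_{\epsilon\ge0}\frac{\epsilon^{1/2}+T^{-1/2}}{1+c\sqrt T\epsilon}\le(\log T)^CT^{-1/4}.$$
The bound does not depend on $n_T$.

*Step 3: Gaussian approximation.* The chain $(\sigma_t,x_t)$ is uniformly ergodic, hence geometrically $\varphi$-mixing. The covariance inequality for such sequences gives
$$\frac1T\operatorname{Var}\sum_{t\le T}f(x_t,\dots,x_{t+m-1})\le Cm\,\mathbb Ef^2,\tag{21}$$
and it shows that long-run covariances exist.

Define $Z$ at dyadic $y$ and at the coordinates $L$ as the centred Gaussian family with these long-run covariances. By (21), the function component of $\Pi_{k+1}Z-\Pi_kZ$ is determined by $O(2^k)$ Gaussian variables of variance $O(2^{-k})$. The new coordinate has variance $O(k4^{-k})$. Hence $Z$ defines a Gaussian element of $\mathcal B$, and
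$$\mathbb E\|Z-\Pi_kZ\|\le C\sqrt k\,2^{-k/2}.\tag{22}$$

For the rest of this step and in Step 4, choose $k$ with $2^k\asymp T^{1/100}$. The true $F_j$ are Lipschitz. So (20) gives $\|\xi_{T,s}-\Pi_k\xi_{T,s}\|\le(\log T)^C2^{-k/2}$ with probability at least $1-C/T$.

It remains to approximate $\Pi_k\xi_{T,s}$, which has $d\asymp T^{1/100}$ coordinates. On this subspace the norm of $\mathcal B$ is at most $C$ times the Euclidean norm of the unweighted coordinates. Divide the restarted terms into blocks of length $b\asymp T^{1/8}$, separated by gaps of length $2w$. The gaps and end effects contribute mean square $O(w^2/b)$ per coordinate. The normalized centred block sums are independent, and the sum of the third moments of their Euclidean norms is
$$\gamma\le Cd^{3/2}b^2T^{-1/2}.$$

Yurinskii's coupling (Pollard, 2002, Chapter 10, Theorem 10) states that their sum can be placed within distance $3\eta$ of a centred Gaussian vector with the same covariance. The failure probability is at most $CB(1+|\log B|/d)$, where $B=\gamma d\eta^{-3}$. For $\eta=T^{-1/100}$ this is bounded by a negative power of $T$.

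The covariance matrix $\Sigma'$ of that vector differs from the covariance matrix $\Sigma$ of the unweighted coordinates of $\Pi_kZ$ by $O(w^2/b)$ in each entry. In operator norm, $\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le\|\Sigma-\Sigma'\|^{1/2}$. The two Gaussian vectors can therefore be coupled with mean square error $O(d^2w^2/b)$. All the errors are bounded by negative powers of $T$, and hence so is the Prokhorov distance between $\xi_{T,s}$ and $Z$.

*Step 4: The sieves.* Let $\|h\|\le C\log T$. The functions in $\Pi_kh/\sqrt T$ have slopes $O(2^kT^{-1/2}\log T)=o(1)$, while the slopes of the $\Pi_{n_T}F_j$ are bounded away from zero. So for large $T$, the point $\Pi_{n_T}\theta_0+\Pi_kh/\sqrt T$ lies in the closure of $\Theta_T$. Since $\|\Pi_{n_T}\theta_0-\theta_0\|\le C/T$,
$$\operatorname{dist}(\Pi_kh,H_T)\le CT^{-1/2}.\tag{23}$$
As $\Pi_kh\to h$, Assumption 5 holds.

Differentiating (19), the function component of $Ah$ is
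$$K_1\operatorname{diag}(g(y))K_2^\top+\dot K_1\operatorname{diag}(F(y))K_2^\top+K_1\operatorname{diag}(F(y))\dot K_2^\top.\tag{24}$$
The derivatives $\dot K_1$ and $\dot K_2$ are the same for $h$ and $\Pi_kh$. So are the coordinates of $Ah$ with $L\le k$. Using the Lipschitz property of $F$ and the bounds of Step 1, we get $\|A\Pi_kh-\Pi_kAh\|\le Ck2^{-k}\|h\|$.

Let $\|z\|\le\log T$, and choose $h$ with $\|z-Ah\|\le|z|_V+1/T$. Then $\|h\|\le C\log T$. Since $\Pi_k$ is a contraction,
$$\|z-A\Pi_kh\|\le\|z-\Pi_kz\|+\|z-Ah\|+Ck2^{-k}\log T .$$
With (23), this gives $a_T(z)\le\|z-\Pi_kz\|+Ck2^{-k}\log T$. Take $z=Z-Z'$ and use (22) and Fernique's theorem. We obtain $\mathbb P(a_T(Z-Z')>T^{-a})\le T^{-a}$ for some $a>0$ and all large $T$.

*Step 5: The scores.* Fix $h=(q,g)\in\mathbb X_0$. Along $\theta_0+th$, the transition probabilities and emission densities are affine in $t$, bounded, and bounded away from zero. Let $\Delta_T(h)$ be the score at $t=0$ divided by $\sqrt T$.

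For such a parametric model, Bickel et al. (1998, Lemmas 1 and 2) show that $\Delta_T(h)\xrightarrow{d}N(0,I)$ for some $I\ge0$. They also show that $T^{-1}$ times the second derivative of the log-likelihood converges in probability to $-I$ along any sequence $t\to0$. The log-likelihood ratio at $t=T^{-1/2}$ is thus $\Delta_T(h)-I/2+o_p(1)$. These are the submodels used by Moss and Rousseau (2024).

Write $f_j$ for the true densities and put
$$\chi_t=\frac{q_{\sigma_{t-1}\sigma_t}}{P_{\sigma_{t-1}\sigma_t}}+\frac{g'_{\sigma_t}(x_t)}{f_{\sigma_t}(x_t)}.$$
These are bounded martingale differences. The observed score is the conditional expectation of the complete-data score, so
$$\Delta_T(h)=T^{-1/2}\sum_{t=2}^T\mathbb E[\chi_t\mid x_1,\dots,x_T]+O(T^{-1/2}).$$
In particular,
$$\limsup_T\|\Delta_T(h)\|_2\le C\Big(\max_{i,j}|q_{ij}|+\sum_j\|g_j'\|_{L^2}\Big).\tag{25}$$

Given any stretch of observations, the hidden states form a Markov chain that satisfies a uniform Doeblin condition in both time directions (Douc et al., 2004). Changing an endpoint of the stretch beyond distance $m$ from $t$ therefore changes the conditional expectation of $\chi_t$ by at most $C\varrho^m$, with $\varrho<1$.

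Put $\chi_{t,m}=\mathbb E[\chi_t\mid x_{t-m},\dots,x_{t+m}]$. Replacing the sample by the doubly infinite sequence changes $\Delta_T(h)$ by $O(T^{-1/2})$. Applying (21) to the centred differences $\chi_{t,j+1}-\chi_{t,j}$ gives
$$\limsup_T\Big\|\Delta_T(h)-T^{-1/2}\sum_{t\le T}\chi_{t,m}\Big\|_2\le C\sum_{j\ge m}\sqrt j\,\varrho^j .$$

For fixed $m$, the function $\chi_{t,m}$ can be approximated in $L^2$ by linear combinations of indicators of dyadic boxes. Using (21) again, for each $\epsilon>0$ there is a finite combination $\ell_\epsilon$ of coordinate functionals with
$$\limsup_T\|\Delta_T(h)-\ell_\epsilon(\zeta_T)\|_2\le\epsilon .$$
The covariances of the coordinates of $\zeta_T$ converge to those of $Z$. Hence $\ell_\epsilon(Z)$ is Cauchy in $L^2$ as $\epsilon\to0$. Its limit $\Delta(h)\in\mathcal H$ satisfies $(\zeta_T,\Delta_T(h))\xrightarrow{d}(Z,\Delta(h))$, and so $I=\mathbb E\Delta(h)^2$. The right side of (25) also bounds $\|\Delta(h)\|_2$.

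Finally, let $\ell$ be a coordinate functional or the evaluation of an entry at a dyadic point. For large $T$, the statistic $\ell(\hat\beta_T)$ is unbiased for $\ell(\beta^*(\theta))$. Differentiating its expectation gives $\mathbb E[\ell(\zeta_T)\Delta_T(h)]=\ell(Ah)$. Passing to the limit through the $\ell_\epsilon$ gives $\mathbb E[\ell(Z)\Delta(h)]=\ell(Ah)$. These functionals separate the points of $\mathcal B$, so $\mathbb E[Z\Delta(h)]=Ah$. This proves Assumption 7(i).

*Step 6: Density of the scores.* Let $W\in\mathcal H_1$, and write $\mathbb E[ZW]=Ah$ with $h=(q,g)\in\mathbb X$. For a dyadic step function $\varphi$, the map $z\mapsto\int\varphi\,dz_{ab}$ is a finite combination of evaluations. By (21) and boundedness of the densities,
$$\Big|\int\varphi\,d(Ah)_{ab}\Big|\le\|W\|_2\,\Big\|\int\varphi\,dZ_{ab}\Big\|_2\le C\|W\|_2\|\varphi\|_{L^2}.$$
Each $(Ah)_{ab}$ is therefore absolutely continuous with a square integrable derivative. In (24), the last two terms are Lipschitz, and $K_1$ and $K_2$ have rank $r$. Hence each $g_j$ is absolutely continuous with $g_j'\in L^2$.

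Approximate each $g_j'$ in $L^2$ by bounded functions with integral zero. This yields $h_n\in\mathbb X_0$ with $h_n\to h$. By (25) and linearity, $\Delta(h_n)$ converges in $L^2$ to some $W'\in\mathcal H$. Then
$$\mathbb E[ZW']=\lim_nAh_n=\mathbb E[ZW],$$
so $W'=W$. This proves Assumption 7(ii). □

## References

Anandkumar, A., Hsu, D., and Kakade, S. M. (2012). A method of moments for mixture models and hidden Markov models. *Proceedings of the 25th Conference on Learning Theory*.

Bickel, P. J., Ritov, Y., and Rydén, T. (1998). Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. *Annals of Statistics*, 26:1614–1635.

Blasques, F. (2011). Semi-nonparametric indirect inference. Working paper, Maastricht University, January 29.

Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

Borgert, J. E. and Hannig, J. (2024). A Bernstein–von Mises theorem for generalized fiducial distributions. arXiv:2401.17961.

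Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. *Econometric Theory*, 16:797–834.

Chen, X. and Pouzo, D. (2015). Sieve Wald and QLR inferences on semi/nonparametric conditional moment models. *Econometrica*, 83:1013–1079.

Cui, Y. and Hannig, J. (2019). Nonparametric generalized fiducial inference for survival functions under censoring. *Biometrika*, 106:501–518.

Douc, R., Moulines, E., and Rydén, T. (2004). Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. *Annals of Statistics*, 32:2254–2304.

Dudley, R. M. (2002). *Real Analysis and Probability*. Cambridge University Press.

Forneron, J.-J. (2023). A sieve-SMM estimator for dynamic models. *Econometrica*, 91:943–977.

Forneron, J.-J. and Ng, S. (2016). A likelihood-free reverse sampler of the posterior distribution. *Advances in Econometrics*, 36. arXiv:1506.04017.

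Frazier, D. T., Martin, G. M., Robert, C. P., and Rousseau, J. (2018). Asymptotic properties of approximate Bayesian computation. *Biometrika*, 105:593–607.

Gallant, A. R. and Tauchen, G. (1996). Which moments to match? *Econometric Theory*, 12:657–681.

Gourieroux, C., Monfort, A., and Renault, E. (1993). Indirect inference. *Journal of Applied Econometrics*, 8:S85–S118.

Hannig, J., Iyer, H., Lai, R. C. S., and Lee, T. C. M. (2016). Generalized fiducial inference: A review and new results. *Journal of the American Statistical Association*, 111:1346–1361.

Hargé, G. (2004). A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probability Theory and Related Fields*, 130:415–440.

Klaassen, C. A. J. and Putter, H. (2005). Efficient estimation of Banach parameters in semiparametric models. *Annals of Statistics*, 33:307–346.

The Lebesgue differentiation theorem under renorming in infinite dimensions (2026). arXiv:2612.20851.

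Li, W. and Fearnhead, P. (2018). On the asymptotic efficiency of approximate Bayesian computation estimators. *Biometrika*, 105:285–299.

Luedtke, A. and Chung, I. (2024). One-step estimation of differentiable Hilbert-valued parameters. *Annals of Statistics*, 52. arXiv:2303.16711.

Meeds, E. and Welling, M. (2015). Optimization Monte Carlo: Efficient and embarrassingly parallel likelihood-free inference. *Advances in Neural Information Processing Systems*, 28.

Moss, D. and Rousseau, J. (2024). Efficient Bayesian estimation and use of cut posterior in semiparametric hidden Markov models. *Electronic Journal of Statistics*, 18. arXiv:2203.06081.

Nickl, R. and Pötscher, B. M. (2010). Efficient simulation-based minimum distance estimation and indirect inference. *Mathematical Methods of Statistics*, 19:327–364.

Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. *Econometrica*, 57:1027–1057.

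Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer.

Pollard, D. (2002). *A User's Guide to Measure Theoretic Probability*. Cambridge University Press.

Preiss, D. (1981). Gaussian measures and the density theorem. *Commentationes Mathematicae Universitatis Carolinae*, 22:181–193.

Smith, A. A. (1993). Estimating nonlinear time-series models using simulated vector autoregressions. *Journal of Applied Econometrics*, 8:S63–S84.

Steinwart, I. (2024). Conditioning of Banach space valued Gaussian random variables: An approximation approach based on martingales. arXiv:2404.03453.

van der Vaart, A. W. (1995). Efficiency of infinite dimensional M-estimators. *Statistica Neerlandica*, 49:9–30.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
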